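\documentclass[11pt]{article}
\usepackage{amssymb, amsmath}
\newcommand{\eq}{\triangleq}
\newcommand{\bigtri}{\bigtriangledown}
\renewcommand{\S}{{\mathcal S}}
\newcommand{\K}{{\mathcal K}}
\renewcommand{\P}{{\mathcal P}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\x}{{\textbf{\textit{x}}}}
\renewcommand{\u}{{\textbf{\textit{u}}}}

\begin{document}

\begin{center}
{\Large\bf The Rate of Symmetric Disjunctive List-Decoding Codes\\[4pt] over Large Alphabets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

\textbf{Abstract.}\quad
The $q$-ary {\em symmetric disjunctive sum} of several words records, in each position, the set of
symbols that occur there. We prove that every $q$-ary code of length $N$ contains $s$ codewords
whose sum covers at least a fraction $(1+\sqrt{q/s}\,)^{-2N}$ of the code. Hence, as the list size grows,
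the rate of $q$-ary {\em symmetric disjunctive list-decoding} (SLD) codes of strength $s$ tends to a limit between
$\log_2(q/s)$ and $\log_2(q/s)+2\log_2(1+\sqrt{s/q}\,)$. For $q/s\to\infty$, random coding is therefore optimal up
to an additive $o(1)$, and the counting bound is not attained. In the same regime we show that the maximum rate of
arbitrary zero-error two-stage search for $s\ge3$ defectives by $q$-ary symmetric tests is
$\log_2(q/(s-1))+o(1)$. We also find the limiting rate of binary disjunctive list-decoding codes of relative
weight $Q$ up to $o(Q)$, provided that $sQ\to0$. The case of binary codes of unrestricted weight remains open.
\medskip

\section{Statement of Problem and Results}
\subsection{Notations and Definitions}

We write $\eq$ for equality by definition and put $[N]\eq\{1,\dots,N\}$. All logarithms are binary.
The letters $H$ and $I$ denote Shannon entropy and mutual information, and
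$h(p)\eq-p\log p-(1-p)\log(1-p)$.

A {\em $q$-ary code} of length $N$ and size $t$ is an $(N\times t)$-matrix $X=\|x_i(j)\|$ with entries in $[q]$, $q\ge2$.
Its columns $\x(1),\dots,\x(t)$ are the {\em codewords}. Equal columns are allowed and are counted separately.
The {\em symmetric disjunctive sum} of the codewords indexed by a nonempty set $\S\subseteq[t]$ is the column of sets
$$
\bigtri(\S)\eq(B_1,\dots,B_N),\qquad B_i\eq\{x_i(j):\ j\in\S\}.
$$
This sum {\em covers} a word $\u\in[q]^N$ if $u_i\in B_i$ for every $i\in[N]$. For $q=2$ each $B_i$ takes three
values, and we recover the sum of~\cite{sld}, with the two-element set in the role of the erasure symbol.

\subsection{List-Decoding Codes}

\textbf{Definition 1.}~\cite{sld,sh16,sep}.\quad
Let $s\ge2$ and $L\ge1$. A $q$-ary code of size $t>s$ is an {\em SLD $s_L$-code} if, for each $\S\subset[t]$ with $|\S|=s$,
the sum $\bigtri(\S)$ covers fewer than $L$ codewords with indices outside $\S$. If $t(N,q,s,L)$ is the largest size of
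such a code of length $N$, we put
$$
R^{(q)}_L(s)\eq\varlimsup_{N\to\infty}\frac{\log t(N,q,s,L)}{N},\qquad
R^{(q)}_\infty(s)\eq\lim_{L\to\infty}R^{(q)}_L(s).
$$

Thus $R^{(2)}_L(s)$ is the rate denoted by $R^*_L(s)$ in~\cite{sld}. The case $L=1$ is that of frameproof codes~\cite{b03}.
\medskip

\textbf{Definition 2.}~\cite{ks64,dr83}.\quad
Identify a binary word with the set of positions of its ones. A binary code of size $t>s$ is a {\em disjunctive list-decoding code}
(LD $s_L$-code) if the union of any $s$ codewords contains fewer than $L$ of the remaining ones. We write $R_L(s,Q)$ for the
rate, defined as above, of the LD $s_L$-codes in which all codewords have weight at most $QN$. Its limit as $L\to\infty$ is $R_\infty(s,Q)$.

\subsection{Applications of $q$-ary Symmetric Disjunctive Codes}

Suppose that between $1$ and $s$ of $t$ units are defective. A {\em $q$-ary symmetric test} distributes the units among $q$
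groups and reports which groups contain a defective. A series of $N$ tests is a $q$-ary code, and its outcome is
$\bigtri(\S)$, where $\S$ is the defective set. The same sum is the output of the multiple-access channel with $q$ frequencies
and no intensity information~\cite{cw81} (the {\em A-channel}) when the stations share one codebook.
An SLD $s_L$-code leaves at most $s+L-1$ suspects, which can then be examined one at a time. For this reason
the limit $L\to\infty$ was singled out in~\cite{sld} as the rate of two-stage testing. We also consider procedures with no
restriction on either stage.
\medskip

\textbf{Definition 3.}\quad
A {\em two-stage procedure} performs $N_1$ fixed tests, and then at most $N_2$ tests that are chosen together once the first
$N_1$ outcomes are known. It must identify every defective set of size between $1$ and $s$.
If $N(t,q,s)$ is the least possible value of $N_1+N_2$, the {\em rate of two-stage testing} is
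$$
\rho^{(q)}(s)\eq\varlimsup_{t\to\infty}\frac{\log t}{N(t,q,s)}.
$$

\subsection{Known Bounds}

For binary codes, the constant-weight ensemble gives
\begin{equation}\label{binary}
R^{(2)}_\infty(s)\ \ge\ \max_Q\,\{h(Q)-sQ\,h(1/s)\}\ =\ \log\left[1+\frac{(s-1)^{s-1}}{s^s}\right],
\end{equation}
see~\cite{sld}. The same bound holds for LD codes~\cite{d14}. Random coding bounds for $q>2$ were obtained in~\cite{sh16}.
We need only the following standard facts.
\medskip

\textbf{Proposition 1.}\quad
{\em For all $q,s\ge2$ and $L\ge1$,}
\begin{equation}\label{known}
\frac{L}{s+L-1}\log\frac qs\ \le\ R^{(q)}_L(s)\ \le\ \rho^{(q)}(s)\ \le\ C(q,s)\eq\frac1s\log\sum_{i=1}^s\binom qi,
\end{equation}
{\em and $R_\infty(s,Q)\ge h(Q)-sQ\,h(1/s)$ for $0<Q\le1/s$.}
\medskip

\textbf{Proof of Proposition 1.}\quad
Take $t$ independent random codewords. Suppose that, whatever the values of $s$ of them, a further one is covered with
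probability at most $\pi$. The expected number of ways in which $s$ codewords cover $L$ others is then at most $t^{s+L}\pi^L$.
If $t^{s+L-1}\pi^L\le1/2$, deleting one codeword for each such occurrence leaves, for some outcome, at least $t/2$ codewords.
For uniform $q$-ary words we may take $\pi=(s/q)^N$. For uniform binary words of weight $w=\lfloor QN\rfloor$ we may take
$\pi=\binom{sw}{w}/\binom Nw$. This gives both lower bounds.

One test decides whether a given unit is defective, namely a test that puts it in a group of its own. So
$R^{(q)}_L(s)\le\rho^{(q)}(s)$. Finally, a test has at most $\sum_{i=1}^s\binom qi$ outcomes, and $\binom ts$ sets must be
distinguished. $\square$
\medskip

We call $C(q,s)$ the {\em counting bound}. When $q/s\to\infty$,
\begin{equation}\label{Cas}
C(q,s)=\log q-\tfrac1s\log s!+o(1).
\end{equation}
So the two sides of~\eqref{known} stay apart even for $L=\infty$. Their distance is $\log s-\frac1s\log s!+o(1)$, which
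is $1/2$ bit for $s=2$ and approaches $\log e=1.44\ldots$ bits for large $s$. The entropy bound of~\cite{cw81,sep} has the same
expansion~\eqref{Cas}. The bound $R^{(q)}_L(s)\le\frac{L}{s+L-1}\log q$ of~\cite{sep} gives the first-order term in $q$, but for
$L\to\infty$ it is weaker than the counting bound. We know of no earlier result that narrows this gap.

Three related results concern other settings. For binary disjunctive tests and $s=2$, two stages do attain the counting
bound~\cite{v19}. For binary disjunctive tests and independently defective units, a lower bound on the mean number of tests,
with individual testing at the second stage, is proved in~\cite{mt11}; there the number of defectives grows with $t$.
For the A-channel with $q=s=2$, separate codebooks and unique decoding, the entropy bound was recently improved in~\cite{z26}.

\subsection{Upper Bounds on the Rate}

Let $q\ge s$. If the sets $B_i$ of size $s$ could be chosen freely, as in list recovery, averaging would give a column
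$(B_1,\dots,B_N)$ that covers a fraction $(s/q)^N$ of any code. The cube $[q]^N$ shows that this fraction cannot be increased.
However, at rates below the counting bound, the sums of $s$ codewords form an exponentially small part of all such columns, and a
well-designed code might avoid them. Our main result says that it can gain very little in this way.
\medskip

\textbf{Theorem 1.}\quad (Rate of SLD codes).\quad
{\em The following three statements hold.}

{\em {\bf 1.} Let $q\ge2$ and $t\ge s\ge1$. Every $q$-ary code of length $N$ and size $t$ has $s$ codewords whose sum covers at least}
$$
t\,\bigl(1+\sqrt{q/s}\,\bigr)^{-2N}
$$
{\em codewords, these $s$ included.}

{\em {\bf 2.} For all $q,s\ge2$ and $L\ge1$, an SLD $s_L$-code has size $t\le(s+L-1)(1+\sqrt{q/s}\,)^{2N}$. Consequently,}
\begin{equation}\label{main}
\log\frac qs\ \le\ R^{(q)}_\infty(s)\ \le\ \log\frac qs+2\log\left(1+\sqrt{\frac sq}\right).
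\end{equation}

{\em {\bf 3.} If $q/s\to\infty$, with $s\ge2$ either fixed or growing, then}
$$
R^{(q)}_\infty(s)=\log\frac qs+o(1).
$$
{\em The same holds for $R^{(q)}_L(s)$ if, in addition, $L/(s\log(q/s))\to\infty$.}
\medskip

Table~\ref{tab1} compares~\eqref{main} with the counting bound.

\begin{table}[ht]
\caption{Bounds on $R^{(q)}_\infty(s)$, rounded to three decimals}\label{tab1}
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}lcccccc}
\hline
$q$ & $2^8$ & $2^8$ & $2^8$ & $2^{16}$ & $2^{16}$ & $2^{16}$\\
$s$ & $2$ & $4$ & $16$ & $2$ & $4$ & $16$\\
\hline
Lower bound in~\eqref{main} & $7.000$ & $6.000$ & $4.000$ & $15.000$ & $14.000$ & $12.000$\\
Upper bound in~\eqref{main} & $7.244$ & $6.340$ & $4.644$ & $15.016$ & $14.022$ & $12.045$\\
Counting bound $C(q,s)$ & $7.503$ & $6.851$ & $5.197$ & $15.500$ & $14.854$ & $13.234$\\
\hline
\end{tabular*}
\end{table}

Theorem~1 also leads to the rate of unrestricted two-stage procedures. Put
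$$
\beta_2\eq\sqrt2,\qquad \beta_s\eq s-1\quad\text{for }s\ge3.
$$

\textbf{Theorem 2.}\quad (Rate of two-stage testing).\quad
{\em The following three statements hold.}

{\em {\bf 1.} For all $q,s\ge2$ we have $\rho^{(q)}(s)\ge\log(q/\beta_s)$. Every positive rate below $\log(q/\beta_s)$ is
achieved with a second stage whose length does not depend on $t$.}

{\em {\bf 2.} If $q/s\to\infty$, with $s\ge2$ either fixed or growing, then}
$$
\rho^{(q)}(s)=\log\frac q{\beta_s}+o(1).
$$

{\em {\bf 3.} For fixed $s$ and $q\to\infty$, the difference $C(q,s)-\rho^{(q)}(s)$ tends to zero if $s=2$. If $s\ge3$, it tends to
the positive number $\log(s-1)-\frac1s\log s!$.}
\medskip

\textbf{Remark 1.}\quad
Consider list decoding for the A-channel with a common codebook, where the receiver outputs all sets of at most $s$ messages that
are consistent with what it has received. The codes used for Statement~1 have bounded lists in this sense. Conversely, any code
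with bounded lists gives a two-stage procedure with a bounded second stage. So, as $q/s\to\infty$, the zero-error list-decoding
capacity of this channel is also $\log(q/\beta_s)+o(1)$ bits per station.
\medskip

The last theorem shows that the function maximized in~\eqref{binary} is asymptotically the true rate of LD codes of small weight. Put
$\gamma_s\eq e\,(s-1)^{s-1}/s^s$.
\medskip

\textbf{Theorem 3.}\quad (Binary codes of small weight).\quad
{\em For $s\ge2$ the following two statements hold.}

{\em {\bf 1.} Every binary code of length $N$, size $t\ge s$ and average weight $w>0$ has $s$ codewords whose union contains at least
$t\,(1+\sqrt{\gamma_sN/w}\,)^{-2w}$ codewords.}

{\em {\bf 2.} For $0<Q\le1/s$,}
$$
0\ \le\ R_\infty(s,Q)-\bigl[h(Q)-sQ\,h(1/s)\bigr]\ \le\ 5Q\sqrt{sQ}.
$$

For $sQ\to0$ this error is $o(Q)$. The corresponding counting bound $h(sQ)/s$ leaves an error of at least $(1-o(1))Q$.
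\medskip

\textbf{Remark 2.}\quad
These results do not decide whether~\eqref{binary} is tight. For $q=2$ the upper bound in~\eqref{main} is weaker than the
counting bound. For large $s$ the maximum in~\eqref{binary} is attained at $sQ\approx1/e$, where the error in Theorem~3 is as large
as the main term. We also do not know whether $R^{(q)}_\infty(s)$ equals $\log(q/s)$ exactly for all sufficiently large $q$.

\section{Proofs of Theorems 1--3}

The proofs rest on four lemmas, which are stated here and proved in the Appendix.
\medskip

\textbf{Lemma 1.}\quad
{\em Let $F\subseteq G$ be random subsets of a finite set, and let $G$ be a function of a random variable $V$. Then}
$$
H(F\,|\,V)\le\E|G|\cdot h\!\left(\frac{\E|F|}{\E|G|}\right),
$$
{\em where the right-hand side is taken to be zero if $\E|G|=0$.}
\medskip

\textbf{Lemma 2.}\quad
{\em Let $\x(1),\dots,\x(t)$ be subsets of a finite set, of average size $w>0$, and let $s\ge1$. Let $M$ be the largest number of
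indices $j$ for which $\x(j)$ lies in one union $\x(j_1)\cup\dots\cup\x(j_s)$. Then there are random sets $T_1,\dots,T_s$, each always
contained in some $\x(j)$, such that the numbers $p_k\eq\E|T_k|/w$ do not exceed $1/s$ and, with $p\eq p_1+\dots+p_s$,}
\begin{equation}\label{key}
\log\frac tM\ \le\ \sum_{k=1}^s\bigl[H(T_k)-w\,h(p_k)\bigr]-wp\log s+2w\,h(p).
\end{equation}

Lemma~2 is the heart of the paper. We choose a random codeword and deal its symbols at random to $s$ helpers. Each helper
is a fresh sample of the codeword, conditioned on the share that it was dealt. The randomness of the deal saves $\log s$ bits
per symbol, provided that the deal can be read off from the codeword and the helpers. This fails when helpers match more than
their shares. We therefore choose the helpers in turn, and withdraw from later shares every symbol that has already been matched.
Each extra match then lowers the cost, and the price of describing the extra matches is the term $2w\,h(p)$.

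Covering a codeword piece by piece is the usual route to upper bounds for frameproof codes~\cite{b03}. Conditional resampling
is borrowed from the entropy approach to Sidorenko's conjecture~\cite{sz14} and from the proof of the spread lemma in~\cite{mnsz}.

In both applications of~\eqref{key} we use the elementary inequality
\begin{equation}\label{max}
p\log a+2h(p)\le2\log(1+\sqrt a\,),\qquad a>0,\quad 0\le p\le1.
\end{equation}
It holds because the relative entropy of $(p,1-p)$ with respect to $(\sqrt a,1)/(1+\sqrt a\,)$ is nonnegative.

\subsection{Proof of Theorem 1}

\textbf{Proof of Statement 1.}\quad
Represent $\x(j)$ by the set $\{(i,x_i(j)):i\in[N]\}\subset[N]\times[q]$. Covering then becomes inclusion in a union, and
Lemma~2 applies with $w=N$.

Each $T_k$ lies in a codeword, so it is described by a set of positions and one symbol for each of these positions. The mean number
of positions is $Np_k$. By Lemma~1, the set of positions has entropy at most $Nh(p_k)$. Hence
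$$
H(T_k)\le Nh(p_k)+Np_k\log q .
$$
Now~\eqref{key} and~\eqref{max} give
$$
\log\frac tM\le N\left[p\log\frac qs+2h(p)\right]\le2N\log\bigl(1+\sqrt{q/s}\,\bigr).
$$
If some of the indices $j_1,\dots,j_s$ that attain $M$ coincide, we add arbitrary others to make $s$ distinct indices. $\square$
\medskip

\textbf{Proof of Statements 2 and 3.}\quad
In an SLD $s_L$-code, a sum of $s$ codewords covers at most $s+L-1$ codewords. Statement~1 therefore bounds $t$, and this gives
the right-hand inequality in~\eqref{main}. The left-hand inequality follows from~\eqref{known}. Statement~3 follows as well, because
the lower bound in~\eqref{known} differs from $\log(q/s)$ by $\frac{s-1}{s+L-1}\log(q/s)$. $\square$

\subsection{Proof of Theorem 2}

Let $\Phi_m(n)$ be the largest size of a $q$-ary code of length $n$ in which distinct $m$-element sets of indices have distinct sums.
The next lemma collects simple bounds of a known type (compare~\cite{b03,sep}).
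\medskip

\textbf{Lemma 3.}\quad
{\em For all $n\ge0$ and $d\ge1$,}
$$
\Phi_1(n)\le q^n,\qquad \Phi_2(n)\le2q^{\frac32\lceil n/2\rceil},\qquad \Phi_{2d+1}(n)\le2d\,q^{\lceil n/d\rceil}+2d+1.
$$

\textbf{Lemma 4.}\quad
{\em Let $q,s\ge2$ and $0<R<\log(q/\beta_s)$. There is a number $L=L(q,s,R)$ with the following property. For all large $N$, there is a
$q$-ary code of length $N$ and size $\lfloor2^{RN}\rfloor$ in which no sum is shared by more than $L$ nonempty sets of at most
$s$ indices.}
\medskip

\textbf{Proof of Statement 1.}\quad
Use the code of Lemma~4 as the first stage. The sets consistent with its outcome contain at most $sL$ units altogether.
At the second stage, test these units individually. $\square$
\medskip

\textbf{Proof of Statement 2.}\quad
Only the upper bound remains to be proved. Write $\rho\eq\rho^{(q)}(s)$ and
$$
c(k)\eq2\log\bigl(1+\sqrt{q/k}\,\bigr)=\log\frac qk+2\log\bigl(1+\sqrt{k/q}\,\bigr).
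$$
Take any two-stage procedure and an integer $m$ with $1\le m\le s-1$. By Statement~1 of Theorem~1, applied to the first stage, some set
$\K$ of $s-m$ units has a sum that covers at least $t\,2^{-c(s-m)N_1}$ units. (For $N_1=0$ this is trivial.) Let $\V$ be the set of
covered units outside $\K$.

All defective sets $\K\cup\P$ with $\P\subseteq\V$ and $|\P|=m$ give the same first-stage outcome. They therefore lead to the same
second-stage tests, which must distinguish them. The sum of $\K\cup\P$ is determined by the sum of $\P$, so distinct sets $\P$ have
distinct second-stage sums. Thus $|\V|\le\Phi_m(N_2)$, and
\begin{equation}\label{twostage}
t\ \le\ 2^{\,c(s-m)N_1}\bigl(\Phi_m(N_2)+s\bigr).
\end{equation}
For fixed $q$ and $s$, choose a sequence of procedures with $t\to\infty$ and $\log t/(N_1+N_2)\to\rho$, along which
$N_2/(N_1+N_2)$ tends to a limit $\eta=\eta(q,s)$. By~\eqref{twostage} and Lemma~3,
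\begin{equation}\label{trade}
\rho\le(1-\eta)\,c(s-m)+\eta\,\kappa_m\log q,\qquad \kappa_1\eq1,\quad\kappa_2\eq\frac34,\quad\kappa_{2d+1}\eq\frac1d,
\end{equation}
for every $m\le s-1$ that equals $2$ or is odd.

Now let $q/s\to\infty$. Passing to a subsequence, we may assume that $s$ is constant or that $s\to\infty$.

{\em The case $s=2$.} By~\eqref{known}, $\rho\le\frac12\log\frac{q(q+1)}2=\log(q/\sqrt2\,)+o(1)$.

{\em The case of constant $s\ge3$.} Statement~1 and~\eqref{trade} with $m=2$ give
$$
\log q-\log(s-1)\le\rho\le\log q-\frac\eta4\log q+o(1).
$$
Hence $\eta\to0$. Then~\eqref{trade} with $m=1$ gives
$$
\rho\le\log\frac q{s-1}+\eta\log(s-1)+o(1)=\log\frac q{s-1}+o(1).
$$

{\em The case $s\to\infty$.} Take $d=\lceil\log s\rceil+1$ and $m=2d+1$, so that $m=o(s)$. For $q\ge2s$ we have
$\log q=\log(q/s)+\log s\le d\log(q/s)$. Therefore $\kappa_m\log q\le\log(q/s)\le c(s-m)$, and~\eqref{trade} gives
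$$
\rho\le c(s-m)=\log\frac qs+o(1)=\log\frac q{s-1}+o(1).\qquad\square
$$

\textbf{Proof of Statement 3.}\quad
Combine Statement~2 with~\eqref{Cas}. For $s=2$ we have $(s!)^{1/s}=\beta_2$. For $s\ge3$ the inequality of arithmetic and geometric
means gives $(s!)^{1/s}<(s+1)/2\le s-1$. $\square$

\subsection{Proof of Theorem 3}

\textbf{Proof of Statement 1.}\quad
Apply Lemma~2 to the codewords, viewed as subsets of $[N]$. By Lemma~1 and the inequality $h(y)\le y\log(e/y)$,
$$
H(T_k)-w\,h(p_k)\le w\left[p_k\log\frac{eN}w+(1-p_k)\log(1-p_k)\right].
$$
The function $(1-y)\log(1-y)$ is convex and vanishes at $y=0$. On $[0,1/s]$ it therefore lies below its chord
$y(s-1)\log(1-1/s)$. Substituting into~\eqref{key} and using~\eqref{max}, we obtain
$$
\log\frac tM\le w\left[p\log\frac{\gamma_sN}w+2h(p)\right]\le2w\log\bigl(1+\sqrt{\gamma_sN/w}\,\bigr).\qquad\square
$$

\textbf{Proof of Statement 2.}\quad
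The lower bound is part of Proposition~1. The last expression above increases with $w$, and $\gamma_s\ge1/s$. Hence
$$
R_\infty(s,Q)\le2Q\log\bigl(1+\sqrt{\gamma_s/Q}\,\bigr)\le Q\log\frac{\gamma_s}Q+2Q\sqrt{sQ}\,\log e.
$$
On the other hand, $h(Q)\ge Q\log(e/Q)-Q^2\log e$ and $s\,h(1/s)=\log(e/\gamma_s)$. So
$$
h(Q)-sQ\,h(1/s)\ge Q\log\frac{\gamma_s}Q-Q^2\log e.
$$
It remains to note that $Q\le\sqrt{sQ}$ and $3\log e<5$. $\square$

\appendix
\section{Proofs of Lemmas 1--4}

\textbf{Proof of Lemma 1.}\quad
The function $g(a,b)\eq b\,h(a/b)$, $0\le a\le b$, is concave and homogeneous of degree one. Condition on $V=v$, which fixes $G$.
The entropy of $F$ is at most the sum of the entropies of its $|G|$ membership indicators. By concavity of $h$, this sum is at
most $g\bigl(\E[\,|F|\mid V=v],\,|G|\bigr)$. Averaging over $v$ and applying Jensen's inequality to $g$ proves the lemma. $\square$
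\medskip

\textbf{Proof of Lemma 2.}\quad
{\em Step 1: the construction.}
Let $Y$ be uniform on $[t]$. Give each element of $\x(Y)$ an independent uniform label from $[s]$, and let $D_k$ be the set
of elements with label $k$. Put $W_0\eq\x(Y)$, and for $k=1,\dots,s$ do the following.
\begin{itemize}
\item Put $T_k\eq D_k\cap W_{k-1}$.
\item Using fresh randomness, draw an index $J_k$ from the conditional distribution of $Y$ given $T_k$. This distribution is computed in
the joint law of the variables constructed so far.
\item Put $A_k\eq W_{k-1}\cap\x(J_k)$ and $W_k\eq W_{k-1}\setminus A_k$.
\end{itemize}
By construction, $J_k$ is independent of all earlier variables given $T_k$, and the pair $(T_k,J_k)$ has the same law as $(T_k,Y)$.
In particular $T_k\subseteq\x(J_k)$, and so $T_k\subseteq A_k$. It follows that every element of $W_k$ has a label greater than $k$.
Hence $W_s=\varnothing$, which means that
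$$
\x(Y)\subseteq\x(J_1)\cup\dots\cup\x(J_s).
$$
Given $J_1,\dots,J_s$, the index $Y$ thus takes at most $M$ values. Therefore
\begin{equation}\label{info}
\log\frac tM\le I(Y;J_1,\dots,J_s).
\end{equation}

{\em Step 2: the law of $T_k$.}
Put $r_k\eq s-k+1$ and $P_k\eq(Y,J_1,\dots,J_{k-1})$. The set $W_{k-1}$ is a function of $P_k$.

We claim that, given $P_k$ and $T_1,\dots,T_{k-1}$, the labels of the elements of $W_{k-1}$ are independent and uniform on $\{k,\dots,s\}$.
This is clear for $k=1$. At step $k$ we reveal only which elements of $W_{k-1}$ have label $k$. The index $J_k$ carries no further
information on the labels, and $W_k$ is a subset of $W_{k-1}\setminus T_k$ determined by what has been revealed. The claim follows
by induction.

Consequently, given $P_k$, the set $T_k$ contains each element of $W_{k-1}$ independently with probability $1/r_k$. Hence
\begin{equation}\label{deal}
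\E|W_{k-1}|=r_k\,wp_k,\qquad H(T_k\,|\,P_k)=wp_k\,r_k\,h(1/r_k).
\end{equation}
Since $W_k\subseteq W_{k-1}\setminus T_k$, we have $\E|W_k|\le(r_k-1)wp_k$. Comparing with~\eqref{deal}, we get
\begin{equation}\label{mono}
1/s=p_1\ge p_2\ge\dots\ge p_s\ge0.
\end{equation}

{\em Step 3: the chain rule.}
By Step~1, $I(P_k,T_k;J_k)=I(T_k;J_k)=I(T_k;Y)$. Therefore
\begin{align*}
I(Y;J_k\,|\,J_1,\dots,J_{k-1})&\le I(P_k;J_k)=I(P_k,T_k;J_k)-I(T_k;J_k\,|\,P_k)\\
&=H(T_k)-H(T_k\,|\,Y)-H(T_k\,|\,P_k)+H(T_k\,|\,P_k,J_k).
\end{align*}
Summing over $k$ and using~\eqref{info}, we obtain
\begin{equation}\label{four}
\log\frac tM\le\sum_{k=1}^s\Bigl[H(T_k)-H(T_k\,|\,Y)-H(T_k\,|\,P_k)+H(T_k\,|\,P_k,J_k)\Bigr].
\end{equation}

{\em Step 4: the three conditional entropies.}
First, $H(D_k\,|\,Y)=w\,h(1/s)$. Lemma~1, applied to $D_k\setminus T_k\subseteq\x(Y)\setminus T_k$ with $V=(Y,T_k)$, gives
$$
H(D_k\,|\,Y,T_k)\le w(1-p_k)\,h\!\left(\frac{1/s-p_k}{1-p_k}\right)=w\left[h(1/s)+\frac1s\,h(sp_k)-h(p_k)\right].
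$$
The equality comes from computing the entropy of the distribution $(p_k,\ 1/s-p_k,\ 1-1/s)$ in two ways. So
$$
H(T_k\,|\,Y)\ge I(T_k;D_k\,|\,Y)\ge w\left[h(p_k)-\frac1s\,h(sp_k)\right].
$$
By concavity, $\frac1s\sum_kh(sp_k)\le h(p)$. Hence
\begin{equation}\label{e1}
\sum_kH(T_k\,|\,Y)\ge w\sum_kh(p_k)-w\,h(p).
\end{equation}

Second, the numbers $r\,h(1/r)=r\log r-(r-1)\log(r-1)$ increase with $r$, and their sum over $r=1,\dots,s$ is $s\log s$.
In view of~\eqref{mono}, the sequences $p_k$ and $r_kh(1/r_k)$ are both nonincreasing in $k$. By~\eqref{deal} and Chebyshev's sum inequality,
\begin{equation}\label{e2}
\sum_kH(T_k\,|\,P_k)\ge\frac ws\Bigl(\sum_kp_k\Bigr)\Bigl(\sum_kr_k\,h(1/r_k)\Bigr)=wp\log s.
\end{equation}

Third, $T_k\subseteq A_k$, and $A_k$ is a function of $(P_k,J_k)$. The sets $A_1,\dots,A_s$ partition $\x(Y)$, so $\sum_k\E|A_k|=w$.
The function $g$ from the proof of Lemma~1 is superadditive, being concave and homogeneous. So Lemma~1 gives
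\begin{equation}\label{e3}
\sum_kH(T_k\,|\,P_k,J_k)\le\sum_kg\bigl(wp_k,\E|A_k|\bigr)\le g(wp,w)=w\,h(p).
\end{equation}

Substituting~\eqref{e1}--\eqref{e3} into~\eqref{four} gives~\eqref{key}. $\square$
\medskip

\textbf{Proof of Lemma 3.}\quad
For $m=1$ the codewords are distinct, which gives the first bound.

Let $m=2$. We may assume that the size is at least $3$, and then the codewords are distinct. Split the positions into two parts, each of size at
most $\lceil n/2\rceil$. View each codeword as an edge joining its two restrictions. This gives a bipartite graph with at most
$v=q^{\lceil n/2\rceil}$ vertices on each side. It has no $4$-cycle, because the two pairs of opposite edges of a $4$-cycle would have the
same sum. By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{kst}, such a graph has at most $v^{3/2}+v\le2v^{3/2}$ edges.

Let $m=2d+1$. Split the positions into $d$ blocks, each of size at most $\lceil n/d\rceil$. Call a codeword {\em rare} if, on some block,
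at most one other codeword agrees with it. There are at most $2d\,q^{\lceil n/d\rceil}$ rare codewords. Suppose that the size exceeds the
stated bound. Then there are two indices $j\ne j'$ whose codewords are not rare. For each block, choose a codeword that agrees there with
$\x(j)$ and one that agrees there with $\x(j')$, both with indices outside $\{j,j'\}$. Extend the chosen indices to a set $\P$ of size
exactly $2d$ that avoids $j$ and $j'$. The sum of $\P$ covers both $\x(j)$ and $\x(j')$. So $\P\cup\{j\}$ and $\P\cup\{j'\}$ have the same
sum, which is a contradiction. $\square$
\medskip

\textbf{Proof of Lemma 4.}\quad
Configurations similar to those below were used for binary disjunctive tests in~\cite{v19}.
Take $t=\lfloor2^{RN}\rfloor$ codewords with independent uniform symbols, and fix an integer $\ell\ge2$.
Call pairwise disjoint sets $\K,\P_1,\dots,\P_\ell\subset[t]$ a {\em bad sunflower} if
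$$
|\P_1|=\dots=|\P_\ell|=m\ge1,\qquad |\K|\le s-m,
$$
and all the sets $\K\cup\P_a$, $a\in[\ell]$, have the same sum.

Fix the codewords of $\K\cup\P_1$ and a position. Let $B$ and $B'$ be the sets of symbols that $\K\cup\P_1$ and $\K$ have in that
position. We count the $m$-tuples of symbols whose union with $B'$ equals $B$.
\begin{itemize}
\item If $|B|\le s-1$, there are at most $(s-1)^m\le\beta_s^m$ of them.
\item If $|B|=s$, then $|B\setminus B'|=m$, and there are $m!$ of them. For $s\ge3$ we have $m!\le((m+1)/2)^m\le\beta_s^m$.
For $s=2$ we have $m\le2$, and again $m!\le\beta_2^m$.
\end{itemize}
So each of the sets $\K\cup\P_2,\dots,\K\cup\P_\ell$ has the required sum with probability at most $(\beta_s/q)^{mN}$, and these events are
independent. Put $\varepsilon\eq\log(q/\beta_s)-R>0$. The expected number of bad sunflowers is at most
$$
s^2\,t^s\max_{1\le m\le s}\left[t\,(\beta_s/q)^N\right]^{m(\ell-1)}\le s^2\,2^{(sR-\varepsilon(\ell-1))N}.
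$$
Choose $\ell$ with $\varepsilon(\ell-1)>sR$. For all large $N$, some code then has no bad sunflower.

The Erd\H{o}s--Rado lemma~\cite{er60} states that any family of more than $k!\,(\ell-1)^k$ distinct $k$-element sets contains $\ell$ sets
whose pairwise intersections all coincide. In our code, therefore, each sum is shared by at most $k!\,(\ell-1)^k$ sets of size $k$, for
every $k\le s$. The lemma follows with $L=s\cdot s!\,(\ell-1)^s$. $\square$

\end{document}
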